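# Active Depth Estimation: Necessary and Sufficient Convergence Conditions under Explicit Gain Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard filter in active Structure-from-Motion estimates the inverse depth of a point from its image and the camera velocities. Its known global guarantees rely on sign constraints that prevent the depth from decreasing. We prove two results for this filter, assuming bounded velocities and a point that stays in view and away from the camera. The first has no sign constraints. Suppose that the output gain exceeds an explicit bound and that the filter starts at the measured feature with an overestimated depth (zero inverse depth always qualifies). Then a scalar linear equation, whose coefficients depend only on the motion and the gains, gives the relative error at all times up to a constant factor. This yields a necessary and sufficient condition for convergence. The second result concerns translation parallel to the image plane with arbitrary rotation. If the output gain uniformly exceeds the relative growth rate of the depth, the relative error converges from every initial condition exactly when a filtered excitation signal is not square integrable. Examples show that neither gain condition can be dropped, and that even constant excitation can leave the filter unstable.

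## I. INTRODUCTION

A moving camera with known velocity can recover the depth of a static point from the motion of its image. This is the basic task of incremental Structure-from-Motion (SfM), and it supplies the 3D information needed in visual servoing and navigation. We group earlier work into observers designed for global convergence and analyses of the filter used in active vision.

In the first group, the observers of Dani et al. [1] and of Hamel and Samson [2] converge globally and exponentially under persistency of excitation (PE). Rotithor et al. [3] use stored data to obtain ultimate boundedness when PE fails. Yi, Jin, and Manchester [4] obtain global exponential convergence from excitation on a single interval. Each of these results requires its own observer structure.

The second group concerns the three-state, constant-gain filter of De Luca, Oriolo, and Robuffo Giordano [5]. Their analysis uses PE, treats the depth dynamics as a perturbation, and is local. Spica et al. [6], [7] choose the camera motion to shape the transient of this filter, and remove the perturbation by keeping the depth constant. The closest work to ours is that of Rodrigues, Miraldo, Dimarogonas, and Aguiar [8]. Their Theorem 1 asserts convergence when the excitation is positive and the rotation and axial translation satisfy sign constraints. Under those constraints the depth can never decrease. We know of no later result that removes them for this filter.

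This paper keeps the filter unchanged. For bounded velocities and a point that stays in view and away from the camera, we prove the following.

1. **Arbitrary motion (Theorem 1).** Under an explicit gain bound, and from an initialization that needs no knowledge of the depth, we determine the relative error up to a constant factor. This gives a necessary and sufficient condition for convergence, with none of the three constraints of [8].
2. **Arbitrary initial error (Theorem 2).** Under a weaker gain bound, the rotation constraint of [8] can be dropped. We obtain the exact excitation condition, globally for lateral translation and on an explicit ball for backward translation.
3. **Arbitrary gains (Corollary 2).** Under the sign constraints of [8], we also obtain the exact condition. Pointwise positive excitation is not sufficient, so that hypothesis of [8] needs a correction.

These results concern the filter of [5]–[8]. They do not lower the excitation needed by other observers, such as that of [4].

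Section II fixes the model, and Section III proves the convergence results. Section IV applies them to feature tracking with a limited field of view. Section V tests the hypotheses on examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $L^p$ refers to $[t_0,\infty)$. Differential equations hold almost everywhere. The letter $K$ denotes a positive constant that may change between lines, and $f\asymp h$ means $K^{-1}h\le f\le Kh$.

### B. Background

A static point has camera coordinates $\mathbf p=[X,Y,Z]^T$, with $\dot{\mathbf p}=-\mathbf v-\mathbf w\times\mathbf p$. Here $\mathbf v$ and $\mathbf w$ are the linear and angular velocities of the camera. The feature $\mathbf s=[x,y]^T=[X/Z,Y/Z]^T$ and the inverse depth $\chi=1/Z$ obey

$$
\dot{\mathbf s}=J_v\mathbf v\chi+J_w\mathbf w,\qquad \dot\chi=J_q\mathbf v\chi^2+J_l\mathbf w\chi, \tag{1}
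$$

where $J_q=[0,0,1]$, $J_l=[y,-x,0]$, and

$$
J_v=\begin{bmatrix}-1&0&x\\0&-1&y\end{bmatrix},\qquad
J_w=\begin{bmatrix}xy&-(1+x^2)&y\\1+y^2&-xy&-x\end{bmatrix}.
$$

With errors $\tilde{\mathbf s}=\mathbf s-\hat{\mathbf s}$ and $\tilde\chi=\chi-\hat\chi$, and gains $k_s,k_\chi>0$, the filter is

$$
\begin{aligned}
\dot{\hat{\mathbf s}}&=J_v\mathbf v\hat\chi+J_w\mathbf w+k_s\tilde{\mathbf s},\\
\dot{\hat\chi}&=J_q\mathbf v\hat\chi^2+J_l\mathbf w\hat\chi+k_\chi(J_v\mathbf v)^T\tilde{\mathbf s}.
\end{aligned}\tag{2}
$$

Let $\sigma=\|J_v\mathbf v\|$. Theorem 1 of [8] assumes bounded velocities and accelerations and, at all times:

- (C1) $J_l\mathbf w\le0$;
- (C2) $J_q\mathbf v\le0$ if $\hat\chi>0$, and $J_q\mathbf v=0$ otherwise;
- (C3) $\sigma>0$.

We work with errors relative to the true inverse depth:

$$
\boldsymbol\epsilon=\sqrt{k_\chi}\,\tilde{\mathbf s}/\chi,\qquad \zeta=\tilde\chi/\chi,\qquad \mathbf z=[\boldsymbol\epsilon^T,\zeta]^T,\qquad \rho=\|\mathbf z\|.
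$$

Thus $\rho^2$ is the Lyapunov function of [8] multiplied by $2k_\chi Z^2$. A weighting by the unknown range also appears in [9], for a different observer. Put

$$
\mathbf u=\sqrt{k_\chi}J_v\mathbf v,\qquad b=J_q\mathbf v\chi,\qquad \beta=k_s+J_l\mathbf w+b=k_s-\dot Z/Z.
$$

Then (1) and (2) give

$$
\dot{\boldsymbol\epsilon}=-\beta\boldsymbol\epsilon+\mathbf u\zeta,\qquad \dot\zeta=c\,\zeta-\mathbf u^T\boldsymbol\epsilon, \tag{3}
$$

with $c=J_q\mathbf v\hat\chi=b(1-\zeta)$. The rotation now enters only through $\beta$.

We will also use (3) with other coefficients $\beta$ and $c$. For any nonzero solution, write $\mathbf z/\rho=[\mathbf a^T,q]^T$ and $\lambda=\beta+c$. Differentiation gives

$$
\dot\rho/\rho=-\beta\|\mathbf a\|^2+cq^2=c-\lambda\|\mathbf a\|^2, \tag{4}
$$

$$
\dot{\mathbf a}=q\mathbf u-\lambda q^2\mathbf a,\qquad \dot q=\lambda\|\mathbf a\|^2q-\mathbf u^T\mathbf a. \tag{5}
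$$

Wherever $\zeta\ne0$, the ratio $\mathbf r=\boldsymbol\epsilon/\zeta$ solves the Riccati equation

$$
\dot{\mathbf r}=\mathbf u-(\lambda-\mathbf u^T\mathbf r)\mathbf r. \tag{6}
$$

Finally, define the *filtered excitation* $\boldsymbol\phi$, which can be computed online, by

$$
\dot{\boldsymbol\phi}=-k_s\boldsymbol\phi+\mathbf u,\qquad \boldsymbol\phi(t_0)=\mathbf 0. \tag{7}
$$

Comparing an output error with a filtered regressor is the classical swapping technique [10]. Conditions of the form "not square integrable" are familiar from scalar gradient estimators [11].

## III. CONVERGENCE OF THE ESTIMATOR

The following assumption holds throughout this section.

**Assumption 1.** The velocities $\mathbf v,\mathbf w$ are measurable and bounded, $\mathbf s$ is bounded, and $\chi$ is positive and bounded.

Physically, the point stays in the field of view and away from the camera. In particular, $\rho\to0$ implies $(\tilde{\mathbf s},\tilde\chi)\to\mathbf 0$, and the converse holds if the depth is bounded. Inputs produced by feedback are regarded as time signals along the solution.

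### A. Case: arbitrary direction of motion

Let $\bar u,\bar b>0$ and $\bar\omega\ge0$ be bounds on $\|\mathbf u\|$, $|b|$, and $|J_l\mathbf w|$, respectively. Let $\mathbf r_0$ solve (6) with

$$
\lambda=\lambda_0:=k_s+J_l\mathbf w+2b,\qquad \mathbf r_0(t_0)=\mathbf 0,
$$

and set

$$
m=\frac{\lambda_0\|\mathbf r_0\|^2}{1+\|\mathbf r_0\|^2},\qquad G(t)=\int_{t_0}^t(m-b)\,d\tau .
$$

These signals depend on the motion and the gains, but not on the estimate.

**Theorem 1.** *Suppose that*

$$
k_s\ge2\bar u+\bar\omega+6\bar b, \tag{8}
$$

*and initialize (2) with $\hat{\mathbf s}(t_0)=\mathbf s(t_0)$ and $0\le\hat\chi(t_0)<\chi(t_0)$. Then $\mathbf r_0$ and the estimate exist for all $t\ge t_0$, with $m\ge0$, $0\le\hat\chi<\chi$, and $\|\boldsymbol\epsilon\|\le\zeta$. If*

$$
\dot\xi=(m-b)\xi+m,\qquad \xi(t_0)=\hat\chi(t_0)/\tilde\chi(t_0), \tag{9}
$$

*then*

$$
\frac{K^{-1}}{1+\xi(t)}\le\frac{\tilde\chi(t)}{\chi(t)}\le\frac{K}{1+\xi(t)}\qquad\text{for all }t\ge t_0, \tag{10}
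$$

*where $K$ depends only on $k_s,\bar u,\bar\omega,\bar b$. Consequently, unless $\sigma=0$ almost everywhere, $\rho\to0$ if and only if*

$$
\lim_{t\to\infty}\int_{t_0}^t m(\tau)\,e^{G(t)-G(\tau)}\,d\tau=\infty. \tag{11}
$$

*Proof.* The argument adapts the reciprocal substitution for Bernoulli's equation, applying it to the pairing of the error with an adjoint solution. Write (3) as

$$
\dot{\mathbf z}=A\mathbf z-j\,b\zeta^2\mathbf n,\qquad
A=\begin{bmatrix}-\beta I_2&\mathbf u\\-\mathbf u^T&b\end{bmatrix},\qquad \mathbf n=[0,0,1]^T, \tag{12}
$$

with $j=1$. We compare the true error with the *linear solution*, defined by $j=0$ and $\mathbf z(t_0)=\mathbf n$.

Put $\ell=k_s-\bar\omega-2\bar b$, so that $\ell\ge2\bar u+4\bar b$. Define $\bar\vartheta\in(0,\pi/4)$ by $\sin2\bar\vartheta=2\bar u/\ell$, and let $\delta=\cos2\bar\vartheta$. Since $\delta^2\ge1-2\bar u/\ell\ge4\bar b/\ell$, we have

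$$
\bar b/\delta^2\le\ell/4. \tag{13}
$$

*Step 1: an invariant cone.* Let $\mathcal K$ be the set of nonzero vectors making an angle $\vartheta\le\bar\vartheta$ with $\mathbf n$. If $\lambda\ge\ell$ and $q>0$, then (5) gives

$$
\tfrac12\tfrac{d}{dt}\|\mathbf a\|^2\le q\|\mathbf a\|\left(\bar u-\tfrac\ell2\sin2\vartheta\right).
$$

This is negative for $\bar\vartheta<\vartheta<\pi/4$. Hence a solution of (3) cannot leave $\mathcal K$ while $\lambda\ge\ell$.

The linear solution has $\lambda=\lambda_0\ge\ell$, so it stays in $\mathcal K$. Its ratio $\boldsymbol\epsilon/\zeta$ is $\mathbf r_0$, which therefore exists globally with $\|\mathbf r_0\|<1$. For this solution $\lambda_0\|\mathbf a\|^2=m$, and by (4) its norm is $e^{-G}$.

The true error has $\lambda=k_s+J_l\mathbf w+(2-\zeta)b$. As long as $\zeta>0$ and $\rho<2$, we have $\lambda\ge\ell$, so $\mathbf z\in\mathcal K$. On the same interval, $0\le1-q\le\|\mathbf a\|^2$ and $2\bar b\le\ell$ give

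$$
\dot\rho/\rho=b(1-\rho)+b\rho(1-q)-\lambda\|\mathbf a\|^2\le b(1-\rho).
$$

Since $\rho(t_0)\le1$, Gronwall's inequality gives $\rho\le1$. Also, $\rho$ cannot vanish, by uniqueness. The interval is therefore unbounded, and $\mathbf z\in\mathcal K$ with $0<\zeta\le1$ at all times.

*Step 2: the adjoint solution.* Fix $T>t_0$. No constant below depends on $T$, and all integrals in the rest of the proof of (10) are over $[t_0,T]$. Let

$$
\dot{\boldsymbol\psi}=-A^T\boldsymbol\psi,\qquad \boldsymbol\psi(T)=\mathbf n,\qquad g=\|\boldsymbol\psi\|,\qquad \boldsymbol\psi/g=[\mathbf a_*^T,q_*]^T.
$$

In reversed time, $\boldsymbol\psi$ solves (3) with $c=b$ and with $-\mathbf u$ in place of $\mathbf u$. Thus $\boldsymbol\psi\in\mathcal K$ on $[t_0,T]$.

For either solution of (12), define

$$
C=qq_*+\mathbf a^T\mathbf a_*,\qquad W=\boldsymbol\psi^T\mathbf z=g\rho C,\qquad S=\|\mathbf a\|^2+\|\mathbf a_*\|^2.
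$$

Let $\vartheta,\vartheta_*$ be the angles of $\mathbf z,\boldsymbol\psi$ with $\mathbf n$. Then $C\ge\cos(\vartheta+\vartheta_*)\ge\delta$ and $S=1-\cos(\vartheta+\vartheta_*)\cos(\vartheta-\vartheta_*)$. Also $q^2q_*\ge q^2q_*^2\ge1-S$. Hence

$$
\delta\le C\le1,\qquad 1-C\le S,\qquad 0\le1-q^2q_*\le S,\qquad |\mathbf a^T\mathbf a_*|\le S/2. \tag{14}
$$

From $\dot W=-j\,b\,g\,q_*\zeta^2$ and (4), we obtain

$$
\begin{aligned}
g\,\frac{d}{dt}\frac1W&=\frac{j\,b\,q^2q_*}{C^2},\\
g\,\frac{d}{dt}\frac1g&=b-\lambda_0\|\mathbf a_*\|^2,\\
g\,\frac{d}{dt}\frac1{gC}&=\frac{b-\lambda\|\mathbf a\|^2}{C}-\frac{j\,b\,\zeta\,\mathbf a^T\mathbf a_*}{C^2}.
\end{aligned}\tag{15}
$$

The last identity follows by differentiating $1/(gC)=\rho/W$.

*Step 3: comparison of the two solutions.* Let $F=1/(gC)-1/g\ge0$. By (15),

$$
g\dot F=\lambda_0\|\mathbf a_*\|^2-\frac{\lambda\|\mathbf a\|^2}{C}+b\left[\frac{1-C}{C}-\frac{j\zeta\,\mathbf a^T\mathbf a_*}{C^2}\right].
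$$

By (13), (14), and $|j\zeta|\le1$, the last term has modulus at most $\frac32\bar bS/\delta^2\le\frac38\ell S$. Therefore

$$
\tfrac58\ell\|\mathbf a_*\|^2-K\|\mathbf a\|^2\le g\dot F\le K\|\mathbf a_*\|^2-\tfrac58\ell\|\mathbf a\|^2. \tag{16}
$$

At the final time, $F(T)=1/q(T)-1\in[0,1]$. At the initial time $C=q_*$, so $F(t_0)$ is the same for both solutions. Define

$$
P_j=\int\frac{\|\mathbf a\|^2}{g}\,dt,\qquad P_*=F(t_0)+\int\frac{\|\mathbf a_*\|^2}{g}\,dt,
$$

where $P_j$ uses the solution with index $j$. Divide (16) by $g$ and integrate. The left inequality gives $P_*\le K(1+P_j)$, and the right one gives $P_j\le KP_*$. Thus

$$
1+P_1\asymp1+P_*\asymp1+P_0. \tag{17}
$$

*Step 4: the reciprocal of the error.* For the true error, put $H=1/W-1/g-F/2$. By (15),

$$
g\dot H=\frac{\lambda_0\|\mathbf a_*\|^2}{2}+\frac{\lambda\|\mathbf a\|^2}{2C}
+\frac b{C^2}\left[(q^2q_*-1)+\frac{(1-C)(2+C)}2+\frac{\zeta\,\mathbf a^T\mathbf a_*}2\right].
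$$

By (14), the three terms in the bracket lie in $[-S,0]$, $[0,\frac32S]$, and $[-\frac14S,\frac14S]$. The bracket has modulus at most $\frac74S$, so by (13) its contribution has modulus at most $\frac7{16}\ell S$. It follows that

$$
\tfrac1{16}\ell S\le g\dot H\le KS.
$$

Since $\xi(t_0)=1/\rho(t_0)-1$, the boundary values satisfy

$$
H(t_0)=\frac{\xi(t_0)}{g(t_0)C(t_0)}+\frac{F(t_0)}2,\qquad \frac1{\zeta(T)}=H(T)+1+\frac{F(T)}2.
$$

Integrating $\dot H$ and applying (17) gives

$$
\frac1{\zeta(T)}\asymp1+\frac{\xi(t_0)}{g(t_0)}+P_*+P_1\asymp1+\frac{\xi(t_0)}{g(t_0)}+P_0. \tag{18}
$$

For the linear solution, $W$ is constant, $\rho=e^{-G}$, and $\delta\le C\le1$. Hence $1/g(t)\asymp e^{G(T)-G(t)}$. For that solution we also have $\|\mathbf a\|^2\asymp m$. Substituting in (18),

$$
\frac1{\zeta(T)}\asymp1+e^{G(T)}\left(\xi(t_0)+\int m\,e^{-G}dt\right)=1+\xi(T).
$$

This proves (10).

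Since $\zeta\le\rho\le\sqrt2\,\zeta$, convergence is equivalent to $\xi\to\infty$. If $\sigma$ is not almost everywhere zero, then neither is $m$. The nondecreasing integral $\int_{t_0}^Tme^{-G}dt$ is then eventually positive, so $\xi(t_0)$ does not affect whether $\xi\to\infty$. This gives (11). ∎

**Remark 1.** The theorem extends to every initial error in $\mathcal K$ with $\rho(t_0)<1$, a set with nonempty interior. Take $\xi(t_0)=1/\rho(t_0)-1$ and let $K$ depend also on $\rho(t_0)$. The only change in the proof is that the two values of $F(t_0)$ differ. Both are at most $1/(\delta g(t_0))$, so the term $\xi(t_0)/g(t_0)$ in (18) absorbs them.

The Riccati equation can be eliminated at the cost of constants that tend to one for large $k_s$. Define

$$
E(t)=k_s\int_{t_0}^t\|\boldsymbol\phi\|^2d\tau,\qquad B(t)=\int_{t_0}^tb\,d\tau,
$$

$$
d=\frac{\bar u+\bar\omega+2\bar b}{k_s}<1,\qquad \kappa_\pm=\frac{1\pm d}{(1\mp d)^2}.
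$$

**Corollary 1.** *Assume the hypotheses of Theorem 1, with $\sigma$ not almost everywhere zero.*

1. *We have $\rho=O(e^{B-\kappa_-E})$. In particular, $\kappa_-E-B\to\infty$ implies $\rho\to0$.*
2. *If $\rho\to0$, then $\kappa E-B\to\infty$ for every $\kappa>\kappa_+$.*
3. *If $B$ is bounded, then $\rho\to0$ if and only if $\boldsymbol\phi\notin L^2$.*

*Proof.* Put $\mu=\lambda_0-\mathbf u^T\mathbf r_0$, so that $|\mu-k_s|\le dk_s$. By (6) and (7),

$$
\tfrac{d}{dt}(\mathbf r_0-\boldsymbol\phi)=-k_s(\mathbf r_0-\boldsymbol\phi)+(k_s-\mu)\mathbf r_0,
$$

with zero initial value. Young's convolution inequality on $[t_0,t]$ gives

$$
(1-d)\|\mathbf r_0\|_{L^2[t_0,t]}\le\|\boldsymbol\phi\|_{L^2[t_0,t]}\le(1+d)\|\mathbf r_0\|_{L^2[t_0,t]}.
$$

Let $h=\|\mathbf r_0\|^2<1$. Equation (6) gives $\lambda_0=\mu(1+h)+\dot h/2$, and hence

$$
m=\mu h+\tfrac12\tfrac{d}{dt}\big(h-\ln(1+h)\big).
$$

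It follows that $\kappa_-E\le\int_{t_0}^tm\,d\tau\le\kappa_+E+1$.

For large $t$, $\xi$ is at least a positive multiple of $e^{G}$, which proves 1). If $\xi\to\infty$, then eventually

$$
\tfrac{d}{dt}\ln\xi=m(1+1/\xi)-b\le(\kappa/\kappa_+)m-b.
$$

Integration proves 2). Statement 3) follows from 1) and 2). ∎

The signal $B$ has a geometric meaning. From $\frac{d}{dt}\ln\|\mathbf p\|=-\mathbf v^T\mathbf p/\|\mathbf p\|^2$,

$$
B(t)=\ln\frac{\|\mathbf p(t_0)\|}{\|\mathbf p(t)\|}+\int_{t_0}^t\frac{\chi\,\mathbf s^TJ_v\mathbf v}{1+\|\mathbf s\|^2}\,d\tau .
$$

At bounded range, the excitation therefore has to overcome only the outward radial part of the translational image flow. Statement 3) then applies to a centered feature, with any forward and backward motion. It also applies to pure translation at bounded depth, where $B=\ln(Z(t_0)/Z)$.

### B. Case: $J_q\mathbf v\hat\chi\le0$

Forward motion rules out a global theorem (Section V-D). Without it, the initialization and the gain condition can both be relaxed.

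**Theorem 2.** *Suppose that, for some $\beta_0>0$,*

$$
k_s\ge\beta_0+\dot Z/Z\qquad\text{for all }t\ge t_0. \tag{19}
$$

1. *Along every solution with $J_q\mathbf v\hat\chi\le0$, the error $\rho$ is nonincreasing, and for $t\ge\tau\ge t_0$*

$$
\rho(t)\le K\rho(\tau)\exp\left(-\kappa\int_\tau^t\big(\|\boldsymbol\phi\|^2+|J_q\mathbf v\hat\chi|\big)\,dt'\right). \tag{20}
$$

   *The constants $K,\kappa>0$ depend only on the gains, $\beta_0$, the bounds in Assumption 1, and a bound on $\rho(t_0)$.*

2. *Suppose that $J_q\mathbf v\le0$ and*

$$
\int_{t_0}^\infty\big(\|\boldsymbol\phi\|^2+|b|\big)\,dt=\infty. \tag{21}
$$

   *Then $\rho\to0$ whenever $\rho(t_0)<1$. If $J_q\mathbf v\equiv0$, then $\rho\to0$ from every initial condition.*

3. *If (21) fails for a given motion, the initial errors with $\rho\to0$ form a set of Lebesgue measure zero.*

The proof uses the following lemma.

**Lemma 1.** *Consider (3) with measurable coefficients satisfying $0<\beta_0\le\beta\le L$, $|c|\le L$, and $\|\mathbf u\|\le L$.*

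*(a) If $c\le0$, then $\rho(t)\le K\rho(\tau)\exp\big(-\kappa\int_\tau^t(\|\boldsymbol\phi\|^2+|c|)\big)$, where $K,\kappa>0$ depend only on $k_s,\beta_0,L$.*

*(b) If $\boldsymbol\phi\in L^2$ and $\int_{t_0}^\infty|c|\le L$, there is a time $\tau$, depending only on $\boldsymbol\phi,k_s,\beta_0,L$, such that no solution with $\boldsymbol\epsilon(\tau)=\mathbf 0$ and $\zeta(\tau)\ne0$ tends to zero.*

*(c) If $\mathbf u$ is Lipschitz and $\boldsymbol\phi\in L^2$, then $\mathbf u\in L^4$.*

*Proof.* (a) By (5),

$$
\tfrac{d}{dt}(q\mathbf a)=\mathbf u-\|\mathbf a\|^2\mathbf u-(\mathbf u^T\mathbf a)\mathbf a+\lambda q(\|\mathbf a\|^2-q^2)\mathbf a.
$$

The bounded signal $\boldsymbol\eta=q\mathbf a-\boldsymbol\phi$ therefore satisfies $\|\dot{\boldsymbol\eta}+k_s\boldsymbol\eta\|\le(k_s+4L)\|\mathbf a\|$. Young's inequality gives

$$
\int_\tau^t\|\boldsymbol\phi\|^2\le K\Big(1+\int_\tau^t\|\mathbf a\|^2\Big).
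$$

Moreover, (4) gives

$$
\|\mathbf a\|^2+|c|\le(1+L)\|\mathbf a\|^2+|c|q^2\le-K\dot\rho/\rho .
$$

Together these yield $\int_\tau^t(\|\boldsymbol\phi\|^2+|c|)\le K+K\ln(\rho(\tau)/\rho(t))$, as required.

(b) Since $\boldsymbol\phi$ is Lipschitz and square integrable, it tends to zero. With $\mathbf r=\boldsymbol\epsilon/\zeta$ and $\mu=\lambda-\mathbf u^T\mathbf r$,

$$
\tfrac{d}{dt}(\mathbf r-\boldsymbol\phi)=-\mu(\mathbf r-\boldsymbol\phi)+(k_s-\mu)\boldsymbol\phi,\qquad \mathbf r(\tau)=\mathbf 0.
$$

While $\|\mathbf r\|\le\beta_0/(2L)$, the coefficient $\mu$ is bounded and $\mu\ge\beta_0/2-|c|$. On that interval,

$$
\|\mathbf r(t)-\boldsymbol\phi(t)\|\le Ke^{-\beta_0(t-\tau)/2}\|\boldsymbol\phi(\tau)\|+K\int_\tau^te^{-\beta_0(t-t')/2}\|\boldsymbol\phi(t')\|\,dt'.
$$

Choose $\tau$ so large that this estimate forces $\|\mathbf r\|\le\beta_0/(4L)$. It then holds for all $t\ge\tau$ and shows that $\mathbf r$ is square integrable. Since $\|\mathbf a\|\le\|\mathbf r\|$, equation (4) shows that $\ln\rho$ has a finite limit.

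(c) The signals $\boldsymbol\phi,\dot{\boldsymbol\phi},\ddot{\boldsymbol\phi}$ are bounded. For $N(t)=\int_{t_0}^t\|\dot{\boldsymbol\phi}\|^4$, integration by parts gives

$$
N\le K+3\|\ddot{\boldsymbol\phi}\|_{L^\infty}\int_{t_0}^t\|\boldsymbol\phi\|\,\|\dot{\boldsymbol\phi}\|^2\le K+K\|\boldsymbol\phi\|_{L^2}\sqrt N.
$$

Thus $\dot{\boldsymbol\phi}\in L^4$. Since also $\boldsymbol\phi\in L^4$, we get $\mathbf u=\dot{\boldsymbol\phi}+k_s\boldsymbol\phi\in L^4$. ∎

*Proof of Theorem 2.* Condition (19) says that $\beta\ge\beta_0$. If $c=J_q\mathbf v\hat\chi\le0$, then $\rho$ is nonincreasing by (4). The solution is therefore global and $c$ is bounded, so Lemma 1(a) proves 1).

For 2), note that $\rho<1$ implies $\hat\chi>0$, and hence $c\le0$. The ball $\rho<1$ is thus invariant, and $|c|\ge(1-\rho(t_0))|b|$ along the solution. Now (20) and (21) give convergence. If $J_q\mathbf v\equiv0$, then $c=b=0$ and 1) applies to every solution.

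For 3), fix an integer $N$ and consider the solutions with $\sup\rho\le N$ and $\rho\to0$. The difference of two of them solves (3) with $c=b(1-\zeta_1-\zeta_2)$, so $|c|\le(1+2N)|b|$. By Lemma 1(b), there is one time $\tau$ at which no two distinct such solutions share the value of $\boldsymbol\epsilon$. Their values at $\tau$ form a Borel set that meets each line parallel to the $\zeta$-axis at most once. By Fubini's theorem, this set is null. The flow from $t_0$ to $\tau$ is a diffeomorphism between open sets, so the initial values also form a null set. Take the union over $N$. ∎

Under the constraints of [8], no gain condition is needed.

**Corollary 2.** *Let $k_s,k_\chi>0$ be arbitrary.*

1. *Along every solution satisfying (C1) and (C2), $(\tilde{\mathbf s},\tilde\chi)\to\mathbf 0$ provided that $\boldsymbol\phi\notin L^2$ or $\chi\to0$.*
2. *For a motion with $J_l\mathbf w\le0$ and $J_q\mathbf v\le0$ that satisfies neither alternative, only a null set of initial errors converges to zero.*
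3. *If $\dot{\mathbf v}$ is bounded, then $\int_{t_0}^\infty\sigma^4dt=\infty$ implies $\boldsymbol\phi\notin L^2$.*

*Proof.* The unnormalized error $(\sqrt{k_\chi}\tilde{\mathbf s},\tilde\chi)$ solves (3) with $\beta=k_s$ and $c=J_q\mathbf v(\chi+\hat\chi)+J_l\mathbf w$. Under (C1) and (C2), $c\le\dot\chi/\chi\le0$. Hence the error and $c$ are bounded, and $\int_{t_0}^t|c|\ge\ln(\chi(t_0)/\chi(t))$. Lemma 1(a) proves 1).

In 2), $\chi$ decreases to a positive limit, so $J_l\mathbf w$ and $J_q\mathbf v$ are integrable. The difference of two bounded errors solves (3) with the integrable coefficient $c=J_q\mathbf v(\hat\chi_1+\hat\chi_2)+J_l\mathbf w$. The null-set argument of Theorem 2 then applies.

In 3), $\mathbf u$ is Lipschitz because $\dot{\mathbf s}$ and $\dot{\mathbf v}$ are bounded. Apply Lemma 1(c). ∎

## IV. CONSTRAINED ACTIVE DEPTH ESTIMATION

Once (C1) is removed, the rotation can be devoted entirely to steering the feature. We use the tracking formulation of [8], but do not impose its prescribed limit on the angular speed.

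Let $\mathbf s_{des}$ be continuously differentiable and bounded, with bounded derivative. For $k_p>0$, put

$$
\mathbf e=\mathbf s-\mathbf s_{des},\qquad \boldsymbol\pi=\dot{\mathbf s}_{des}-k_p\mathbf e.
$$

Let $\bar s$ bound both $\|\mathbf s(t_0)\|$ and $\|\mathbf s_{des}+\dot{\mathbf s}_{des}/k_p\|$. Let $J_{\bar w}$ consist of the first two columns of $J_w$. It is invertible, since its determinant is $1+\|\mathbf s\|^2$.

**Proposition 1.** *Let $v_{\max},s_0>0$ and $k_s>2k_p\bar s^2$. Starting with the point in front of the camera, apply*

$$
\mathbf v=\frac{v_{\max}}{\max(\|\mathbf s\|,s_0)}\begin{bmatrix}-y\\x\\0\end{bmatrix},\qquad
\mathbf w=\begin{bmatrix}J_{\bar w}^{-1}(\boldsymbol\pi-J_v\mathbf v\hat\chi)\\0\end{bmatrix}.
$$

*For every initial estimate, all signals are bounded and $\|\mathbf s\|\le\bar s$ at all times. If $\mathbf s_{des}$ does not tend to $\mathbf 0$, then the estimation and tracking errors converge to zero.*

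*Proof.* The closed loop gives $\dot{\mathbf s}=\boldsymbol\pi+J_v\mathbf v\tilde\chi$, with $\mathbf s^TJ_v\mathbf v=0$. Hence, whatever the estimation error,

$$
\tfrac12\tfrac{d}{dt}\|\mathbf s\|^2=\mathbf s^T\boldsymbol\pi\le k_p\|\mathbf s\|(\bar s-\|\mathbf s\|).
$$

This proves $\|\mathbf s\|\le\bar s$. Since $\mathbf v^T\mathbf p=0$, the range $\|\mathbf p\|$ is constant. Thus $Z=\|\mathbf p\|/\sqrt{1+\|\mathbf s\|^2}$ stays between positive constants, and

$$
|\dot Z/Z|\le|\mathbf s^T\boldsymbol\pi|\le2k_p\bar s^2<k_s .
$$

So (19) holds, and (4) with $c=0$ shows that $\rho$ is nonincreasing. All signals are therefore bounded, the solution is global, and Assumption 1 holds.

The tracking error satisfies $\dot{\mathbf e}=-k_p\mathbf e+J_v\mathbf v\tilde\chi$. Suppose that $\boldsymbol\phi\in L^2$. Since $\mathbf u$ is Lipschitz, Lemma 1(c) gives $\mathbf u\in L^4$, and hence $\mathbf u\to\mathbf 0$. Then $\mathbf e\to\mathbf 0$. Also $\mathbf s\to\mathbf 0$, because $\sigma=v_{\max}\min(1,\|\mathbf s\|/s_0)$. This forces $\mathbf s_{des}\to\mathbf 0$.

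For every other reference, $\boldsymbol\phi\notin L^2$. Theorem 2 gives $\rho\to0$, and then $\mathbf e\to\mathbf 0$. ∎

## V. EXAMPLES

The following examples are analytical, and each satisfies Assumption 1.

### A. Positive excitation is not sufficient

Fix $0<\alpha<4$ and $t_0=1$. Take $\mathbf w=\mathbf 0$, $v_z=0$ and, identifying $\mathbb R^2$ with $\mathbb C$,

$$
v_x+iv_y=\sigma e^{i\Psi},\qquad \sigma=t^{-1/\alpha},\qquad \dot\Psi=1/\sigma .
$$

The velocity and acceleration are bounded, $\chi$ is constant, (C1)–(C3) hold, and $\int\sigma^\alpha=\infty$. With $f=-i\sigma^2e^{i\Psi}$,

$$
v_x+iv_y=\dot f+2i\sigma\dot\sigma e^{i\Psi}.
$$

Here $f$ is bounded and in $L^2$, and $\sigma\dot\sigma\in L^1\cap L^2$. The camera displacement is therefore bounded, and so is $\mathbf s$. Moreover, $\boldsymbol\phi+\sqrt{k_\chi}f$ is the output of a stable first-order filter with an $L^2$ input, so $\boldsymbol\phi\in L^2$.

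By Corollary 2, almost no initial error converges to zero. Thus Theorem 1 of [8] fails if (C3) is read literally. Under Assumption 1 it holds with (C3) replaced by $\int\sigma^4=\infty$, which covers the constant excitation used in the application of [8]. The exponent 4 cannot be lowered.

### B. Constant excitation does not ensure local stability

Let the camera orbit the point, with $\mathbf p=[X,0,Z]^T$, $X>0$, and

$$
\mathbf w=[0,w_y,0]^T,\qquad \mathbf v=w_y[-Z,0,X]^T,
$$

for a constant $w_y>0$. Then $\mathbf p$ is constant, $\beta=k_s$, $b=xw_y$, and $\sigma=w_yZ(1+x^2)$. The $(\epsilon_1,\zeta)$ block of $A$ has determinant $k_\chi\sigma^2-k_sb$. The zero error is therefore unstable when

$$
k_\chi\sigma^2/k_s<b. \tag{22}
$$

For any fixed gains, (22) holds on every sufficiently slow orbit. The filter then also has a false equilibrium, with $\hat\chi/\chi=k_\chi\sigma^2/(k_sb)$.

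The two sides of (22) are the limits of $E(t)/t$ and $B(t)/t$. This is the balance described by Corollary 1.

### C. The gain condition of Theorem 2 is sharp

Let $\omega>k_s$. For large $k_\chi$, we construct a motion with $J_q\mathbf v=0$ and $|\dot Z/Z|\le\omega$ along which the error is unbounded.

Work in the plane $Y=0$, with $X>0$ and inputs $v_x,w_y$ only. Start with $Z=1$, $\|\mathbf p\|=4$, $\zeta=\epsilon_2=0$, and $\epsilon_1\ne0$. Repeat the following cycle.

1. Rotate with $\dot Z/Z=\omega$ until $Z=2$. This multiplies $\rho$ by $2^{1-k_s/\omega}$.
2. Translate with $|v_x|=1$ until $\epsilon_1=0$.
3. Rotate with $\dot Z/Z=-\omega$ until $Z=1$. This leaves $\rho$ unchanged.
4. Translate with $|v_x|=1$ until $\zeta=0$.

Suppose that $\sqrt{k_\chi}\ge\max(k_s,\pi)$. During a translation, $(\epsilon_1,\zeta)$ turns at angular speed at least $\sqrt{k_\chi}-k_s/2\ge\sqrt{k_\chi}/2$, and $\dot\rho/\rho\ge-k_s$. Each translation therefore lasts at most $\pi/\sqrt{k_\chi}\le1$.

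Choose the sign of $v_x$ at the start of each translation so that the range moves toward 4. Then $\|\mathbf p\|\in[3,5]$ and $X\ge\sqrt5$, so $\mathbf s$ and $w_y=\pm\omega/x$ stay bounded. Each cycle multiplies $\rho$ by at least

$$
2^{1-k_s/\omega}\,e^{-2\pi k_s/\sqrt{k_\chi}},
$$

which exceeds one for large $k_\chi$. Hence the threshold $\sup\dot Z/Z$ in (19) cannot be lowered in a statement valid for all $k_\chi$.

### D. The coefficient 2 in Theorem 1 is sharp

Let $k_s<2\bar u$ and $\mathbf w=\mathbf 0$, and initialize as in Theorem 1. First translate laterally with constant $\mathbf u$ of norm $\bar u$. Then

$$
\ddot\zeta+k_s\dot\zeta+\bar u^2\zeta=0
$$

is underdamped, so $\zeta$ becomes negative. At such a time, switch to $\mathbf v=\bar b\,\mathbf p$, with $\bar b>0$ arbitrarily small. Now $\mathbf u=\mathbf 0$ and $\dot\zeta=\bar b\zeta(1-\zeta)$, so the estimate escapes to infinity in finite time. The true depth is still positive at that time, and the camera can then stop.

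Thus the coefficient of $\bar u$ in (8) cannot be reduced. It agrees with the critical damping rule of [6], [7]. The second phase alone shows that, for any gains, an initialization with $\hat\chi(t_0)>\chi(t_0)$ can escape in finite time.

## VI. CONCLUSIONS

For bounded motions that keep the point in view and away from the camera, the standard depth filter does not need sign constraints on the velocities, provided its gain satisfies (8) and it is initialized as in Theorem 1. The scalar equation (9) then describes its relative error up to a constant factor and decides convergence. For lateral translation with arbitrary rotation, the weaker condition (19) suffices, and global convergence is equivalent to $\boldsymbol\phi\notin L^2$.

We have not optimized the coefficient of $\bar b$ in (8). Measurement noise and the active control of several features at once remain to be studied.

## REFERENCES

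[1] A. P. Dani, N. R. Fischer, Z. Kan, and W. E. Dixon, "Globally exponentially stable observer for vision-based range estimation," *Mechatronics*, vol. 22, no. 4, pp. 381–389, 2012.

[2] T. Hamel and C. Samson, "Position estimation from direction or range measurements," *Automatica*, vol. 82, pp. 137–144, 2017.

[3] G. Rotithor, D. Trombetta, R. Kamalapurkar, and A. P. Dani, "Full- and reduced-order observers for image-based depth estimation using concurrent learning," *IEEE Trans. Control Systems Technology*, vol. 29, no. 6, 2021.

[4] B. Yi, C. Jin, and I. R. Manchester, "Globally convergent visual-feature range estimation with biased inertial measurements," arXiv:2112.12325.

[5] A. De Luca, G. Oriolo, and P. Robuffo Giordano, "Feature depth observation for image-based visual servoing: Theory and experiments," *Int. J. Robotics Research*, vol. 27, no. 10, pp. 1093–1116, 2008.

[6] R. Spica and P. Robuffo Giordano, "A framework for active estimation: Application to structure from motion," in *IEEE Conf. Decision and Control*, 2013, pp. 7647–7653.

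[7] R. Spica, P. Robuffo Giordano, and F. Chaumette, "Active structure from motion: Application to point, sphere, and cylinder," *IEEE Trans. Robotics*, vol. 30, no. 6, pp. 1499–1513, 2014.

[8] R. T. Rodrigues, P. Miraldo, D. V. Dimarogonas, and A. P. Aguiar, "Active depth estimation: Stability analysis and its applications," arXiv:2003.07137, 2020.

[9] P. van Goor, R. Mahony, T. Hamel, and J. Trumpf, "Constructive observer design for visual simultaneous localisation and mapping," arXiv:2006.05053.

[10] S. Sastry and M. Bodson, *Adaptive Control: Stability, Convergence, and Robustness*. Prentice Hall, 1989.

[11] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Automatic Control*, vol. 62, no. 7, pp. 3546–3550, 2017.
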